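# The complexity of surrogate models for time-dependent diffusion on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Inverno, Ajavon and Brugiapaglia proved algebraic convergence rates for sparse polynomial surrogates of parametric diffusion on graphs with community structure. Their constant grows exponentially with the final time $T$. We study how far such guarantees can be improved by surrogates of any kind. We consider the affine model with $d$ diffusivities in $[0,1]$ on a connected graph with at least three nodes. We take the worst case over time-dependent edge weights in $[0,1]$, initial data in the Euclidean unit ball, and the observed node. For fixed $T$, the optimal error from $m$ nonadaptive samples is $\exp(-\Theta(m^{1/d}\log m))$ on every such graph. For a fixed graph with $d\ge2$ and a sufficiently small fixed uniform error, the smallest surrogate takes $(\log T)^{r/2+o(1)}$ bits as $T\to\infty$. Here $r$ is the size of the largest forest whose edges carry distinct parameters. Finally, on a path with an even number $d$ of edges, each with its own parameter, uniform error below $1/(4d+4)$ requires $2^{d/2}$ nonadaptive samples once $T\ge 2^{Cd}$.

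**Keywords:** diffusion on graphs · surrogate models · metric entropy · curse of dimensionality

**Mathematics Subject Classification:** 41A46 · 41A63 · 34B45 · 65D40

## 1 Introduction

Convergence results for polynomial surrogates usually rest on the holomorphy of the parameter-to-solution map [2, 3]. D'Inverno, Ajavon and Brugiapaglia [1] brought this approach to diffusion on graphs, with one diffusivity for each pair of communities. They proved that least squares and compressed sensing converge at every algebraic rate [1, Corollaries 2 and 3]. Their bounds contain a factor that is exponential in the final time and a constant that depends on the dimension. They identify time-dependent coefficients as a main use of the method, and in their test case time dependence has no visible effect on accuracy.

The available lower bounds do not show how much room for improvement there is. Adcock, Dexter and Moraga [4] obtained sharp sampling bounds for whole classes of holomorphic functions, and the metric entropy of classes of entire functions is classical [5]. The solution maps of one graph could form a much smaller set. Indeed, with constant weights they depend on finitely many numbers.

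For time-dependent coefficients, ensemble controllability [6] gives qualitative density results with controls of both signs, and Zuyev, Feng and Benner [7] bound widths of bilinear reachable sets from above. Chazelle [8] bounded the number of significant steps in a single trajectory of an averaging system. Allen, Moore and Hébert-Dufresne [9] compress temporal networks by merging nearly commuting snapshots. A surrogate must serve all parameter values at once, and these may select very different time scales. To our knowledge, matching upper and lower bounds were not known for this problem.

### 1.1 Main contributions

All results concern the worst case over the class of solution maps defined in Section 2, on a connected graph with $N\ge3$ nodes.

1. For a fixed graph and final time, the optimal error from $m$ nonadaptive samples is $\exp(-\Theta(m^{1/d}\log m))$, in $L^2$ and in $L^\infty$ (Theorem 1). Polynomial interpolation attains this rate.
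2. For a fixed graph with $d\ge2$ and a small fixed uniform error, the optimal size of a surrogate is $(\log T)^{r/2}$ bits, up to powers of $\log\log T$ (Theorem 2). The invariant $r\le\min\{d,N-1\}$ records how the communities meet the graph. The exponent is at most half the exponent $d$ given by a logarithmic grid.
3. For exponentially long times, uniform approximation suffers from the curse of dimensionality already on a path. On the other hand, $(N\varepsilon^{-1}\log T)^{O(N)}$ bits always suffice for error $\varepsilon$, although $d$ may be of order $N^2$ (Theorem 3).

Corollary 1 transfers the bounds on bits to adaptive randomized methods whose samples have finite precision.

### 1.2 Outline

Section 2 defines the model and two measures of complexity. Section 3 contains the main results and their proofs, and Section 4 lists open questions. Appendix A proves the compression result behind the upper bounds in Theorems 2 and 3.

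## 2 Surrogates for time-dependent diffusion

### 2.1 Graphs and communities

Let $G=(V,E)$ be a connected simple graph with $N\ge3$ nodes, partitioned into $K$ communities. The *label* $\sigma(e)$ of an edge is the unordered pair of communities of its endpoints. We number the labels that occur by $1,\dots,d$, so $d\le K(K+1)/2$. We regard the labels as part of $G$.

**Definition 1 (Rainbow rank).** The *rainbow rank* $r$ is the largest number of edges of a forest in $G$ whose labels are distinct.

For two communities with all three labels present, $r=d=3$. For a complete graph with singleton communities, $d=N(N-1)/2$ and $r=N-1$.

For $e=\{i,j\}$, let $b_e\in\mathbb R^V$ have entries $1$ and $-1$ at $i$ and $j$, and zeros elsewhere. Put
$$L_e=b_eb_e^\top,\qquad P_e=\mathrm{Id}-L_e/2 .$$
The orthogonal projection $P_e$ averages the values at $i$ and $j$. Unmarked norms are Euclidean or spectral. We use the standard fact that the nonzero eigenvalues of an unweighted Laplacian on $N$ nodes lie in $[N^{-2},N]$.

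### 2.2 Diffusion on graphs

A *schedule* is a continuous map $w:[0,T]\to[0,1]^E$. For $c\in\mathcal U=[0,1]^d$, consider
$$\dot u(t)=-\sum_{e\in E}c_{\sigma(e)}w_e(t)L_e\,u(t),\qquad u(0)=u_0. \tag{1}$$
This is the affine model of [1, Example 1], with $c_j=(1+y_j)/2$ and $w_e=h_{\sigma(e)}W_e$. If all edges have distinct labels, a schedule is just a choice of the profiles $h_j$ on a fixed unweighted graph. Otherwise it also uses the time-dependent weights $W(t)$ allowed in [1].

Write $u(T)=\Phi_w(c)u_0$ and call $\Phi_w$ the *propagator*. It is a contraction on $\mathcal U$. We study the class
$$\mathcal F=\mathcal F(G,T)=\{c\mapsto(\Phi_w(c)u_0)_v:\ w\text{ a schedule},\ v\in V,\ u_0\in\mathbb R^V,\ \|u_0\|\le1\}.$$
It contains every entry of every propagator.

A *pulse* with strengths $a\in[0,\infty)^E$ is the matrix function $\exp(-\sum_e c_{\sigma(e)}a_eL_e)$. Its *duration* is $2\max_e a_e$. Any product of pulses of total duration at most $T$ is the propagator of a smooth schedule. To see this, realize each nonzero pulse by $w=\varphi\,a/\max_e a_e$, where $0\le\varphi\le1$ is a bump of integral $\max_e a_e$.

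**Lemma 1 (Perturbation of the rates).** *Let $\Phi,\Phi'$ be the time-$T$ propagators of $-\sum_e a_e(t)L_e$ and $-\sum_e a'_e(t)L_e$, where $0\le a\le a'$ are continuous. Then $\|\Phi-\Phi'\|\le NT\max_{e,t}(a_e'(t)-a_e(t))$. If $a'\le(1+\varepsilon)a$, then also $\|\Phi-\Phi'\|\le\varepsilon/2$.*

*Proof.* Let $x,y$ be unit vectors. Let $x(t)$ solve the adjoint of the first equation with $x(T)=x$, and let $y(t)$ solve the second with $y(0)=y$. Duhamel's formula gives
$$x^\top(\Phi-\Phi')y=\int_0^T\sum_e(a'_e-a_e)\,(b_e^\top x(t))\,(b_e^\top y(t))\,dt,$$
and the first bound follows. For the second, use $a_e'-a_e\le\varepsilon\sqrt{a_ea'_e}$ and Cauchy–Schwarz. By the energy identity, $\int\sum_e a_e(b_e^\top x(t))^2dt$ and $\int\sum_e a'_e(b_e^\top y(t))^2dt$ are both at most $1/2$. ∎

For $T\ge3$ and $0<\varepsilon\le1/2$, let $\Gamma$ consist of $1,(1+\varepsilon)^{-1},(1+\varepsilon)^{-2},\dots$, ending with the first term that is at most $\varepsilon/(NT)$. Let $\bar c\in\Gamma^d$ be obtained by rounding the coordinates of $c$ upwards. Apply the first bound of Lemma 1 to the coordinates below $\min\Gamma$ and the second to the others. This gives
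$$\|\Phi_w(c)-\Phi_w(\bar c)\|\le2\varepsilon,\qquad |\Gamma|=O\big(\varepsilon^{-1}\log(NT/\varepsilon)\big). \tag{2}$$

### 2.3 Measures of complexity

Let $X$ be $L^\infty(\mathcal U)$ or $L^2_\varrho(\mathcal U)$, where $\varrho$ is the uniform or the Chebyshev probability measure.

**Definition 2 (Sampling error and metric entropy).** The optimal error from $m$ exact nonadaptive samples is
$$\mathcal E_m(X)=\inf_{c^1,\dots,c^m\in\mathcal U}\ \inf_{\mathcal R:\mathbb R^m\to X}\ \sup_{f\in\mathcal F}\|f-\mathcal R(f(c^1),\dots,f(c^m))\|_X .$$
The *metric entropy* $H_\varepsilon(X)$ is the binary logarithm of the least number of closed balls of radius $\varepsilon$ in $X$ that cover $\mathcal F$.

The map $\mathcal R$ is arbitrary and may depend on $G$ and $T$. Up to rounding, $H_\varepsilon$ is the number of bits needed to store a surrogate with error $\varepsilon$ in the best possible format, even when the schedule is known.

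**Remark 1 (Constant weights).** For constant schedules, we can round each $w_e$ to $\Gamma$ as in (2). This subclass therefore has entropy $O(N^2\log|\Gamma|)$. The lower bounds below are thus effects of time dependence.

## 3 Complexity bounds

### 3.1 The optimal convergence rate

**Theorem 1 (Optimal rate on a fixed graph).** *Fix $G$ and $T>0$, and let $X$ be $L^\infty$ or $L^2_\varrho$. As $m\to\infty$ and $\varepsilon\to0$,*
$$\log\frac1{\mathcal E_m(X)}\asymp m^{1/d}\log m,\qquad H_\varepsilon(X)\asymp\frac{(\log(1/\varepsilon))^{d+1}}{(\log\log(1/\varepsilon))^{d}},$$
*with constants depending on $G$ and $T$. Polynomial interpolation attains the first rate.*

For the lower bound we perturb a schedule whose linearization has large rank, an idea familiar from the return method in control theory [10]. An integrality argument then makes the rank bound quantitative.

The *jet* of an entire matrix function $F$ is
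$$j_nF=(\partial^\nu F(0))_{\nu\in\{0,\dots,n-1\}^d}.$$
Multiplication on either side by a product of pulses induces an invertible linear map on jets. We write $\odot$ for the coordinatewise product.

**Lemma 2 (Independent jets).** *There are edges $e_0,\dots,e_\kappa$ and $\beta>0$ with the following property. Put*
$$U(x)=e^{-x_{\sigma(e_1)}L_{e_1}}\cdots e^{-x_{\sigma(e_\kappa)}L_{e_\kappa}},\qquad A(x)=U(x)^{-1}L_{e_0}U(x).$$
*For all large $n$ and all $q>0$, the jets of $c\mapsto c_{\sigma(e_0)}A(s\odot c/q)$, with $s\in\{0,\dots,n-1\}^d$, span a space of dimension at least $\beta n^d$.*

*Proof.* Choose the edges so that consecutive ones share exactly one node and each label $j$ occurs $k_j^*\ge1$ times among $e_1,\dots,e_\kappa$. This is possible because $G$ is connected and $N\ge3$.

With $z_j=e^{-2x_j}$, the $i$-th factor of $U$ is $P_{e_i}+z_{\sigma(e_i)}L_{e_i}/2$. Hence $\psi(z)=U^\top b_{e_0}$ is a polynomial of degree at most $k_j^*$ in $z_j$, and
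$$A(x)=\psi(1/z)\psi(z)^\top=\sum_{k\in\{-\kappa,\dots,\kappa\}^d}A_ke^{-2k\cdot x},\qquad A_{k^*}=\pm2^{-\kappa}\psi(0)\,b_{e_\kappa}^\top .$$
We claim that $\psi(0)=P_{e_\kappa}\cdots P_{e_1}b_{e_0}$ is nonzero. The kernel of $P_{e_i}$ is spanned by $b_{e_i}$, so $P_{e_1}b_{e_0}\neq0$. For $i\ge2$, the range of $P_{e_{i-1}}$ meets this kernel only in zero, since $b_{e_{i-1}}^\top b_{e_i}=\pm1$. Thus $A_{k^*}\ne0$.

If all entries of $\nu$ are positive, then
$$\partial^\nu A(0)=\sum_{k\in\{\pm1,\dots,\pm\kappa\}^d}(-2k)^\nu A_k .$$
Let $\nu$ range over a box with $2\kappa$ consecutive positive values in each coordinate. The coefficient matrix is then a tensor product of Vandermonde matrices with rescaled columns, so it is invertible. Every such box therefore contains a $\nu$ with $\partial^\nu A(0)\ne0$. There are at least $\lfloor(n-2)/(2\kappa)\rfloor^d$ such indices in $\{1,\dots,n-2\}^d$.

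The jet in the statement is a polynomial in $s$ of degree less than $n$ in each variable. Its values on the grid span the same space as its coefficients. The coefficient of $s^\nu$ is a nonzero multiple of the jet of $c_{\sigma(e_0)}c^\nu\partial^\nu A(0)$. These jets are independent for the indices just found. ∎

*Proof of Theorem 1.* Constants may depend on $G$ and $T$, and $n$ is large.

**Step 1: upper bounds.** By the Dyson series, the Taylor polynomial of total degree $n$ of any $f\in\mathcal F$ has uniform error at most
$$\sum_{k>n}(NT)^k/k!\le n^{-n/2}. \tag{3}$$
Interpolation on the tensor Chebyshev grid with $(n+1)^d$ points has Lebesgue constant $O(\log^dn)$. Its error is therefore at most $n^{-n/3}$, even if the data are rounded to multiples of $n^{-n/2}$. The rounded data take $O(n^{d+1}\log n)$ bits. This bounds $\mathcal E_m$ and $H_\varepsilon$ from above as claimed.

**Step 2: a linearization of large rank.** Let $M=\lfloor\beta n^d\rfloor$ and $q=\lceil2M(\kappa n+2)/T\rceil$. Starting from $\Phi_0=\mathrm{Id}$, define for $i=1,\dots,M$
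$$X_i=c_{\sigma(e_0)}\Phi_{i-1}^{-1}A(s_i\odot c/q)\Phi_{i-1},\qquad \Phi_i=e^{-c_{\sigma(e_0)}L_{e_0}/q}\,U(s_i\odot c/q)\,\Phi_{i-1}.$$
We choose $s_i\in\{0,\dots,n-1\}^d$ so that $j_nX_i$ is outside the span of $j_nX_1,\dots,j_nX_{i-1}$. Lemma 2 allows this, because conjugation is invertible on jets.

Let $\Phi^\theta$ be $\Phi_M$ with the strength $1/q$ of the $i$-th displayed pulse on $e_0$ replaced by $1/q+\theta_i$, for each $i$. For real $\theta$ with $\|\theta\|\le1/q$, this is a product of pulses of total duration at most $T$. At $\theta=0$ we have $\partial_{\theta_i}\Phi^\theta=-\Phi_MX_i$. Hence the map $\Theta(\theta)=j_n\Phi^\theta$ has a Jacobian $J=D\Theta(0)$ of rank $M$.

**Step 3: from rank to separation.** By the Leibniz rule, each coordinate of $\Theta$ is a polynomial in the pulse strengths, with integer coefficients and degree at most $dn$. At $\theta=0$ all strengths lie in $q^{-1}\mathbb Z$. Thus $q^{dn}J$ is an integer matrix of full column rank, and
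$$\det(J^\top J)\ge q^{-2dnM}.$$

For complex arguments with $\|c\|_\infty\le1$ and $\|\theta\|_\infty\le2/q$, we have $\|\Phi^\theta(c)\|\le e^{2T}$. Also $q=O(n^{d+1})$. Cauchy's estimates therefore give a number $B=n^{C_1n}\ge q^{dn}$ that bounds $\|D\Theta\|$ and $\|D^2\Theta\|$ on $\|\theta\|\le1/q$.

The singular values of $J$ are at most $B$, and their product is at least $B^{-M}$. So at least $M/2$ of them are at least $B^{-3}$. Let $\mathcal B$ be the ball of radius $\rho=B^{-4}/2$ in the span of the corresponding right singular vectors. Then
$$\|\Theta(\theta)-\Theta(\theta')\|\ge(B^{-3}-B\rho)\|\theta-\theta'\|=\tfrac12B^{-3}\|\theta-\theta'\|\qquad(\theta,\theta'\in\mathcal B).$$

Suppose that $\|\theta-\theta'\|\ge\rho/B$. Then some entry $g$ of $\Phi^\theta-\Phi^{\theta'}$ has a Taylor coefficient of degree at most $dn$ and modulus at least $n^{-C_2n}$. Let $p$ be its Taylor polynomial of degree $n'=C_3n$, where $C_3>\max\{d,2C_2\}$ is an integer. The monomial coefficients of $p$ are at most $C^{n'}\|p\|_{L^2_\varrho}$, because those of the shifted Legendre and Chebyshev polynomials grow at most exponentially in the degree. With (3), we obtain
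$$\|g\|_{L^2_\varrho}\ge C^{-n'}n^{-C_2n}-2(n')^{-n'/2}>2\varepsilon_n,\qquad\varepsilon_n:=n^{-(C_2+1)n}. \tag{4}$$

**Step 4: lower bounds.** Fix $m<M/(2N^2)$ sample points. By the Borsuk–Ulam theorem, there is a $\theta\in\partial\mathcal B$ such that $\Phi^\theta$ and $\Phi^{-\theta}$ agree at all of them. Then (4) gives $\mathcal E_m(L^2_\varrho)\ge\varepsilon_n$, and we may take $n\asymp m^{1/d}$.

By volume comparison, $\mathcal B$ contains at least $B^{M/2}$ points at mutual distance at least $\rho/B$. Take an $\varepsilon_n$-cover of $\mathcal F$ and assign a center to each entry of the corresponding propagators. By (4), distinct points receive distinct $N^2$-tuples of centers. Hence
$$H_{\varepsilon_n}(L^2_\varrho)\ge\frac{M\log_2B}{2N^2}\gtrsim n^{d+1}\log n.$$
Since $n\asymp\log(1/\varepsilon_n)/\log\log(1/\varepsilon_n)$, monotonicity in $\varepsilon$ finishes the proof. ∎

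### 3.2 The optimal dependence on the final time

**Theorem 2 (Long-time complexity).** *Fix $G$ with $d\ge2$, and fix $0<\varepsilon\le N^{-2r-1}/5$. There is $C=C(N,\varepsilon)$ such that, for all large $T$,*
$$\frac1C\Big(\frac{\log T}{\log\log T}\Big)^{r/2}\le H_\varepsilon(L^\infty)\le(\log T)^{r/2}(\log\log T)^C .$$
*Moreover, $\mathcal E_m(L^\infty)>\varepsilon$ whenever $m$ is smaller than the left-hand side.*

The lower bound stores a table in the schedule. The parameter $c$ selects one entry of the table, and the effect of all other entries is erased by averaging.

Let $\mathcal T$ be a spanning tree, and let $\Pi$ be the orthogonal projection onto constant vectors. For $g\in\mathcal T$, let $\Pi_g$ be the orthogonal projection onto vectors that are constant on both components of $\mathcal T-g$.

**Lemma 3 (Storing a table).** *Let $g_1,\dots,g_k,g'_1,\dots,g'_k$ be a list of edges of $\mathcal T$ with $g_i\ne g'_i$. Assume that each edge is listed at most $\mu$ times and that distinct listed edges have distinct labels. Put*
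$$D=\Pi_{g'_1}\cdots\Pi_{g'_k}\Pi_{g_k}\cdots\Pi_{g_1},$$
*and suppose that some entry of $D-\Pi$ has modulus at least $\delta>0$. Let $q\ge4$ be an integer and $Q=8N^2q^k/\delta$. If $T\ge2q^kQ^{2q^\mu}$, then*
$$H_\varepsilon(L^\infty)\ge(q-2)^k\ \text{ for }\varepsilon<\delta/4,\qquad \mathcal E_m(L^\infty)\ge\delta/4\ \text{ for }m<(q-2)^k .$$

*Proof.* **Step 1: the schedule.** An *address* is a string in $Z=\{1,\dots,q-2\}^k$. A *separator* is a string $(x_1,\dots,x_i)$ with $1\le i\le k$, whose last digit is $0$ or $q-1$ and whose other digits lie in $\{1,\dots,q-2\}$. None of these strings is a prefix of another, so there are at most $q^k$ in total.

For a string $x$ and a listed edge $g$, define an integer $0\le\ell_g(x)<q^\mu$ by its base-$q$ digits. There is one digit for each $i$ with $g\in\{g_i,g'_i\}$, and smaller $i$ are more significant. If $x$ has length less than $i$, this digit is $q-1$. Otherwise it is $x_i$ when $g=g_i$, and $q-1-x_i$ when $g=g'_i$.

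The pulse of $x$ has strength $Q^{2\ell_g(x)+1}$ on each listed edge $g$. It has strength $Q^{2q^\mu}$ on the other edges of $\mathcal T$, and zero outside $\mathcal T$. Given $\theta\in[0,1]^Z$, multiply the strengths for each address $x$ by $\theta_x$. Apply all pulses in lexicographic order and call the product $\Phi^\theta$. Its total duration is at most $T$.

**Step 2: reading an entry.** Fix $z\in Z$. Let $c^z$ have coordinate $Q^{-2\ell_g(z)}$ at the label of each listed edge $g$, and $1$ elsewhere.

In the pulse of $x$, call a listed edge *weak* if $\ell_g(x)<\ell_g(z)$. Call all other edges of $\mathcal T$ *strong*. Before multiplication by $\theta_x$, the product of strength and diffusivity at $c^z$ is at most $1/Q$ on weak edges and at least $Q$ on strong edges.

Delete the weak edges from every pulse, which changes it by at most $N/Q$. Then replace each separator pulse by the projection onto the kernel of its remaining Laplacian. Do the same for the pulse of $z$ if $\theta_z=1$. Each replacement costs at most $e^{-Q/N^2}\le N^2/Q$. All factors are contractions, so $\Phi^\theta(c^z)$ changes by at most $2N^2q^k/Q=\delta/4$.

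Group the strings preceding $z$ by the first index $i$ at which they differ from $z$. The groups occur in the order $i=1,\dots,k$. Throughout group $i$ the edge $g_i$ is weak. Hence each modified pulse $S$ in this group satisfies
$$S\,\Pi_{g_i}=\Pi_{g_i}S=\Pi_{g_i}.$$
The group contains the separator $(z_1,\dots,z_{i-1},0)$, whose only weak edge is $g_i$. Its modified pulse is $\Pi_{g_i}$, so the product over the whole group is $\Pi_{g_i}$.

Likewise, the strings following $z$ form groups $i=k,\dots,1$. In group $i$ the edge $g'_i$ is weak, and it is the only weak edge of the separator $(z_1,\dots,z_{i-1},q-1)$. The product over this group is $\Pi_{g'_i}$.

Finally, the modified pulse of $z$ is $\mathrm{Id}$ if $\theta_z=0$ and $\Pi$ if $\theta_z=1$. Therefore, whatever the other coordinates of $\theta$ are,
$$\|\Phi^\theta(c^z)-D\|\le\delta/4\ \text{ if }\theta_z=0,\qquad\|\Phi^\theta(c^z)-\Pi\|\le\delta/4\ \text{ if }\theta_z=1 .$$

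**Step 3: conclusion.** Let $f^\theta\in\mathcal F$ be the entry of $\Phi^\theta$ singled out in the statement. We have $\|f^\theta-f^{\theta'}\|_{L^\infty}\ge\delta/2$ whenever $\{\theta_z,\theta'_z\}=\{0,1\}$ for some $z$. The vertices of $[0,1]^Z$ give the entropy bound.

For $m<|Z|$ sample points, apply the Borsuk–Ulam theorem to the boundary of this cube. It gives a boundary point $\theta$ for which $f^\theta$ and $f^{1-\theta}$ have the same samples. This proves the sampling bound. ∎

For the upper bound we replace the schedule by a few short sequences of pairwise averages. A *word* is a finite sequence $\pi=(e_1,\dots,e_n)$ of edges, and $P(\pi)=P_{e_n}\cdots P_{e_1}$. A *marked word* $\omega$ also carries a mark $\tau_t\in\Gamma$ at each position $t$. For $c\in\Gamma^d$, position $t$ is *active* if $\tau_t\le c_{\sigma(e_t)}$. The active positions form a word $\omega[c]$.

**Proposition 1 (Compression of schedules).** *Let $T\ge3$, $0<\varepsilon\le1/2$ and $s=\lceil N^2\varepsilon^{-2}\log(2N^2|\Gamma|^d)\rceil$. For every schedule $w$ there are marked words $\omega_1,\dots,\omega_s$ such that*
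$$\Big\|\Phi_w(c)-\frac1s\sum_{i=1}^sP(\omega_i[\bar c])\Big\|\le4\varepsilon\qquad\text{for all }c\in\mathcal U.$$
*Each has length at most*
$$n_*=\min\Big\{|\Gamma|^{r/2}(\log|\Gamma|)^{C(N,\varepsilon)},\ (N|\Gamma|/\varepsilon)^{C'N}\Big\},$$
*where $C'$ is universal.*

The proof is in Appendix A. Recording the words, the node $v$, and a point of an $\varepsilon$-net for $u_0$ gives
$$H_{5\varepsilon}(L^\infty)\le s\,n_*\log_2(1+N^2|\Gamma|)+N\log_2(3/\varepsilon)+\log_2N. \tag{5}$$

*Proof of Theorem 2.* The upper bound follows from (2) and (5), applied with $\varepsilon/5$.

For the lower bound, note that $d\ge2$ implies $r\ge2$. Extend a forest $g_1,\dots,g_r$ with distinct labels to a spanning tree. We apply Lemma 3 with $k=r$, $\mu=2$ and $g'_i=g_{i+1}$, where indices are cyclic.

We have $\Pi_g=\Pi+\xi_g\xi_g^\top$, where $\xi_g$ is the centered and normalized indicator of one component of $\mathcal T-g$. Every entry of $\xi_g$ has modulus at least $1/N$. For two tree edges, the components can be chosen nested, with sizes $a\le a'$. Then
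$$|\xi_g^\top\xi_{g'}|=\sqrt{\frac{a(N-a')}{a'(N-a)}}\ge\frac1N .$$
The matrix $D-\Pi$ is a product of $2r$ factors $\xi_g\xi_g^\top$, so we may take $\delta=N^{-2r-1}$.

The logarithm of the time required by Lemma 3 is $O(q^2\log q)$. We can therefore choose $q\asymp(\log T/\log\log T)^{1/2}$, and both lower bounds follow. ∎

### 3.3 The curse of dimensionality

**Theorem 3 (Graphs of growing size).**

*(a) Let $G$ be a path with $d=2k$ edges, all with distinct labels, so that $N=d+1$. Let $q\ge4$ be an integer and $T\ge(8N^3q^k)^{2q+1}$. Then*
$$H_{1/(5N)}(L^\infty)\ge(q-2)^{d/2},\qquad\mathcal E_m(L^\infty)\ge\frac1{4N}\ \text{ for }m<(q-2)^{d/2}.$$
*(b) There is a universal $C$ such that, for every $G$, $T\ge3$ and $0<\varepsilon\le1/2$,*
$$H_\varepsilon(L^\infty)\le(N\varepsilon^{-1}\log T)^{CN}.$$

*Proof.* For (a), number the nodes along the path. Apply Lemma 3 with $\mu=1$, $g_i=\{i,i+1\}$ and $g'_i=\{N-i,N-i+1\}$. The matrix $D$ applies $\Pi_{\{j,j+1\}}$ for $j=1,\dots,N-1$ in turn. Starting from a unit mass at node $1$, the vector after step $j$ is uniform on $\{1,\dots,j\}$. Hence $D_{N1}=0$, whereas $\Pi_{N1}=1/N$, and we take $\delta=1/N$.

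Part (b) follows from (2), (5) and $d\le N^2$. ∎

With $q=4$, part (a) gives $2^{d/2}$ samples at a time $T=2^{O(d)}$. The example uses a fixed unweighted path, a point source at one end, and an observation at the other end. Only the profiles $h_j$ vary. If $K\equiv3\pmod 4$, we can assign communities along an Euler tour of the complete graph on $K$ vertices with loops. This gives the full dimension $d=K(K+1)/2$.

For large odd $N$ and $\log T\ge N^3$, we may instead take $q=\lfloor\sqrt{\log T}\rfloor$. The two parts then show that the maximum of $H_{1/(5N)}(L^\infty)$ over graphs with $N$ nodes is $(\log T)^{\Theta(N)}$.

### 3.4 Consequences for least squares and compressed sensing

The guarantees in [1] use random samples, hold with high probability for each fixed function, and allow noise. The entropy bounds apply in that setting too.

**Corollary 1 (Adaptive and randomized sampling).** *Suppose that a method takes $m$ samples, possibly adaptively and at random, each rounded to a nearest multiple of $\eta\in(0,1]$. Suppose that for each $f\in\mathcal F$ its error in $X$ is at most $\varepsilon$ with probability at least $1/2$. Then*
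$$m\log_2(4/\eta)\ge H_{2\varepsilon}(X)-1 .$$

*Proof.* A maximal subset of $\mathcal F$ with mutual distances greater than $2\varepsilon$ has at least $2^{H_{2\varepsilon}(X)}$ elements. For a fixed random seed, the method has at most $(4/\eta)^m$ outputs. Each output is within $\varepsilon$ of at most one of these elements. Average over the seed. ∎

**Remark 2 (Limits on the constants).** The uniform bound in [1, Corollary 3] implies one of the form $A\tilde m^{-\alpha}+C\|\mathbf n\|_2$. Here $\alpha>0$, $\mathbf n$ is the noise, and $\tilde m$ equals $m$ up to logarithmic factors in $m$ and $d$. Suppose that any method has such a guarantee on $\mathcal F$, for all $m$ and all noise vectors. Applying Corollary 1 with $\eta\asymp\varepsilon/\sqrt m$ shows the following.

- On every fixed graph with $d\ge2$, we have $A\ge(\log T)^{\alpha r/2-o(1)}$.
- On the paths of Theorem 3(a) with $q=4$, we have $A\ge2^{(\alpha/2-o(1))d}$.

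In particular, $A$ cannot be polynomial in $N$ and $\log T$. These examples do not exclude a constant polynomial in $N$ and $T$.

## 4 Conclusion

With time-dependent weights, the solution maps of any connected graph with at least three nodes are rich enough to make polynomial interpolation optimal at high accuracy, up to a constant in the exponent. At small fixed uniform error and long times, for $d\ge2$, the optimal size of a surrogate is governed by half the rainbow rank.

Several questions remain open. In the setting of Theorem 2, the optimal number of nonadaptive samples lies between $(\log T)^{r/2-o(1)}$ and the bound $O((\log T)^d)$ given by (2). We have not shown that the words in Proposition 1 can be found efficiently. Finally, the schedules in the proof of Theorem 1 oscillate faster as the accuracy increases, and it would be useful to know the optimal rate under prescribed smoothness in time.

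## A Proof of Proposition 1

We represent the diffusion by the averaging process [11] and then shorten the resulting words. The shortening preserves a variant of Simon's congruence [13], which compares words by their short subsequences. Lemma 6 is modeled on the deletion criterion for that congruence; see [14, Section 4]. Lemma 4 is a standard sorting argument, as in [12]. The count in Lemma 7 is in the spirit of Shearer's entropy method [15]. We prove all the statements we need.

### A.1 Products of averages

An *interval* of a word is a set of consecutive positions. Its *span* is $S(I)=\operatorname{span}\{b_{e_t}:t\in I\}$, which has dimension less than $N$. A *subword* is obtained by deleting any set of positions. Put $\gamma=\exp(-1/(4N^3))$.

**Lemma 4 (Contraction).** *If a word $\pi$ has span $S$, then $P(\pi)$ is the identity on $S^\perp$ and maps $S$ to itself with norm at most $\gamma$.*

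*Proof.* Only the norm bound needs proof. A unit vector $x\in S$ sums to zero on each component of the graph formed by the letters of $\pi$. Some component contains a value of modulus at least $N^{-1/2}$. Among the sorted values of that component, two consecutive ones differ by at least $N^{-3/2}$.

Split the component at this gap. Averaging within either side does not shrink the gap. The first letter joining the two sides therefore lowers the squared norm by at least $N^{-3}/2$. No letter increases the norm, and $1-N^{-3}/2\le\gamma^2$. ∎

Call a position $t$ *$R$-shielded* if some interval $I\ni t$ contains $R$ disjoint intervals of span $S(I)$, all strictly on the same side of $t$. Then
$$\text{deleting an $R$-shielded position changes $P(\pi)$ by at most }\gamma^R. \tag{6}$$
Indeed, the product over $I$ changes by $A(P_{e_t}-\mathrm{Id})B$, where $A$ and $B$ are the products on the two sides of $t$. All three factors preserve $S(I)$ and its orthogonal complement. The middle one vanishes on the complement, and one of $A,B$ has norm at most $\gamma^R$ on $S(I)$.

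**Lemma 5 (A few positions determine the product).** *For each integer $R\ge1$, every word $\pi$ has a set $Y$ of at most $(2R)^N$ positions such that $\|P(\pi)-P(\pi')\|\le2R^N\gamma^R$ for every subword $\pi'$ retaining $Y$.*

*Proof.* We prove the bounds with $N$ replaced by the dimension $j$ of the span $S$ of $\pi$, by induction on $j$. The case $j=0$ is trivial.

Suppose that $\pi$ has $R$ disjoint intervals of span $S$. Retain a basis in each, using $Rj\le(2R)^j$ positions. By Lemma 4, both products are within $\gamma^R$ of the projection onto $S^\perp$.

Otherwise, repeatedly remove the shortest prefix of span $S$. This writes $\pi=\pi_0a_1\pi_1\cdots a_i\pi_i$, where $i<R$, the $a$'s are single letters, and $\pi_0,\dots,\pi_i$ have smaller spans. Retain the single letters and the sets given by induction. This uses at most $R+R(2R)^{j-1}\le(2R)^j$ positions, and the errors sum to at most $2R^j\gamma^R$. ∎

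### A.2 A deletion criterion

An interval *simulates* an edge $e$ if it contains the letter $e$, or if it contains two disjoint intervals whose spans both contain $b_e$. A word *realizes* a pattern $(p_1,\dots,p_k)\in E^k$ if it has disjoint intervals, ordered from left to right, that simulate $p_1,\dots,p_k$. Inserting letters preserves realization. Write $\pi-t$ for $\pi$ with position $t$ deleted.

**Lemma 6 (Shielding and patterns).**

*(a) If $t$ is $2k$-shielded, then $\pi-t$ realizes every pattern of length at most $k$ that $\pi$ realizes.*

*(b) If $t$ is not $R$-shielded, then some pattern of length at most $2NR$ is realized by $\pi$ but not by $\pi-t$.*

*Proof.* (a) Let $I$ be the shielding interval. A realization consists of disjoint pieces: for each $p_j$, either one position carrying $p_j$, or two intervals whose spans contain $b_{p_j}$. List in order the pieces meeting $I$, listing those of the first kind twice. The list has $h\le2k$ entries, and we may assume $h\ge1$.

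Cut $I\setminus\{t\}$ into $h$ consecutive intervals of $\pi-t$, each of span $S(I)$. Replace the part inside $I$ of the $j$-th listed piece by the $j$-th of these intervals. Only the first piece can extend to the left of $I$, and only the last to the right. We thus obtain disjoint intervals in the correct order, and no span has decreased. Each piece listed twice has become two intervals that simulate its letter.

(b) Put $e=e_t$ and start with $a=1$. While $b_e\in S([a,t))$, find the least $a'$ with $S([a,a'])=S([a,t))$, record the letter $e_{a'}$, and replace $a$ by $a'+1$.

In each round $b_{e_{a'}}\notin S([a,a'))$. Hence an interval that starts at or after $a$ and simulates $e_{a'}$ must end at or after $a'$. Also $S([a,t))=S([a,t])$ in each round, and these spans are nested. If one span occurred in $R$ rounds, then $t$ would be $R$-shielded. So at most $(N-1)(R-1)$ letters are recorded.

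The procedure ends with $b_e\notin S([a,t))$. Its mirror image on the right ends with a position $a^*\ge t$ such that $b_e\notin S((t,a^*])$. Form a pattern from $e_t$ and all recorded letters, in order of position. It has length at most $2NR$ and is realized by $\pi$.

In a realization by $\pi-t$, the interval for the letter $e_t$ would lie in $[a,a^*]\setminus\{t\}$. This set contains no letter $e$. An interval in it whose span contains $b_e$ must meet both sides of $t$, and two such intervals cannot be disjoint. So no realization exists. ∎

### A.3 Counting unshielded positions

**Lemma 7 (Counting).** *Let $\omega$ be a marked word of length $n\ge1$. Suppose that each position $t$ is active and not $R$-shielded in $\omega[c]$ for some $c=c(t)\in\Gamma^d$. With $h=\lceil\log_2n\rceil+1$,*
$$n\le N^N(4Rh)^N|\Gamma|^r, \tag{7}$$
$$n\le N^N(2N^2h)^{2NR}|\Gamma|^{r/2}. \tag{8}$$

*Proof.* **Step 1: a forest for each position.** Pad $\omega$ to length $2^{h-1}$ with positions that are never active. Dyadic intervals then have $h$ possible lengths. Fix an original position $t$, and let $S(I)$ denote the span of the letters in $I$ that are active for $c(t)$. The hypothesis says:

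$(\ast)$ If $t\in I$, then on each side of $t$ the interval $I$ contains fewer than $R$ disjoint intervals of span $S(I)$.

Go up the chain of dyadic intervals containing $t$, extending a basis by active letters at each step. Independent vectors $b_e$ correspond to a forest. We obtain a forest $F$ such that, for each dyadic $J\ni t$, the edges of $F$ with an active occurrence in $J$ span $S(J)$. There are at most $N^N$ forests. Each has at most $r$ labels, since keeping one edge of each label leaves a forest.

**Step 2: proof of (7).** Record $F$ and the coordinates of $c(t)$ at its labels. These data determine, for every interval $J$, the span $S_F(J)$ of the active letters of $J$ that belong to $F$.

Suppose that we know a dyadic interval $I\ni t$, initially the whole word. Let $J$ be the smallest dyadic interval containing $t$ with $S(J)=S(I)$. By $(\ast)$, fewer than $2R$ dyadic subintervals $J'$ of $I$ of length $|J|$ satisfy $S_F(J')=S_F(I)$, and $J$ is one of them. So $J$ is specified by its length and a number at most $2R$.

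If $J\ne\{t\}$, one more bit specifies the half of $J$ containing $t$. This half has smaller span, and we repeat with it. Fewer than $N$ rounds determine $t$, which proves (7).

**Step 3: dividing positions into types.** For (8) we use a different descent. Let $I_1$ be the whole word. Given $I_i$, let $J_i$ be the smallest dyadic interval such that:

- $t\in J_i\subseteq I_i$ and $S(J_i)=S(I_i)$;
- neither the left nor the right part of $I_i\setminus J_i$ has span $S(I_i)$.

The interval $I_i$ itself qualifies, so $J_i$ exists. Stop if $J_i=\{t\}$. Otherwise let $I_{i+1}$ be the half of $J_i$ containing $t$.

By minimality, either $S(I_{i+1})$ is smaller than $S(I_i)$, or one part of $I_i\setminus I_{i+1}$ has span $S(I_i)$. These parts are disjoint for different $i$. By $(\ast)$, the second alternative occurs at most $2R-2$ times for each span. The descent therefore has at most $2NR$ steps.

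The edges of $F$ active in $J_i$ span $S(I_i)$, and the left part of $I_i\setminus J_i$ does not. Hence some $f_i\in F$ has its *first* active occurrence in $I_i$ inside $J_i$. Likewise, some $f'_i\in F$ has its *last* active occurrence in $I_i$ inside $J_i$.

The *type* of $t$ consists of $F$ and, for each step, the length $|J_i|$, the edges $f_i,f_i'$, and the choice of half. There are at most $N^N(2N^2h)^{2NR}$ types.

**Step 4: each type has at most $|\Gamma|^{r/2}$ positions.** Choose $t$ uniformly among the positions of one type, and put $c=c(t)$. Write $\mathsf H$ and $\mathsf I$ for Shannon entropy and mutual information. The earlier intervals $J_{<i}$ determine $I_i$. Setting $h_i=\mathsf H(J_i\mid J_{<i})$, we have $\mathsf H(t)=\sum_ih_i$.

Given $I_i$, either one of the coordinates $c_{\sigma(f_i)}$ and $c_{\sigma(f'_i)}$ determines $J_i$. Hence
$$\mathsf I(c_j;J_i\mid J_{<i})=h_i\qquad\text{for }j\in\{\sigma(f_i),\sigma(f'_i)\}.$$
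If these two labels coincide, then $h_i=0$. To see this, compare two positions of the type with the same $I_i$. Raising the common coordinate moves the first active occurrence of $f_i$ weakly to the left, and the last active occurrence of $f'_i$ weakly to the right. For each position both occurrences lie in $J_i$, whose length is fixed. So the two positions have the same $J_i$.

Summing over the labels $j$ of $F$ and using the chain rule, we obtain
$$r\log_2|\Gamma|\ge\sum_j\mathsf H(c_j)\ge\sum_j\sum_i\mathsf I(c_j;J_i\mid J_{<i})\ge2\sum_ih_i=2\mathsf H(t).$$
This proves (8). ∎

### A.4 Completion of the proof

**Step 1: from schedules to marked words.** For each edge $e$, take an independent Poisson process on $[0,T]\times[0,1]$ with intensity $2w_e(t)\,dt\,d\tau$. Order all points by time and round their second coordinates upwards to $\Gamma$. This gives a random marked word $\omega$.

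For $c\in\Gamma^d$, active copies of $e$ arrive at rate $2c_{\sigma(e)}w_e(t)$. Since $2(P_e-\mathrm{Id})=-L_e$, the expected product solves (1). Thus $\mathbb E\,P(\omega[c])=\Phi_w(c)$.

The entries of $P(\omega[c])$ lie in $[0,1]$. Average $s$ independent copies. By Hoeffding's inequality, the probability that some entry deviates by more than $\varepsilon/N$ at some $c\in\Gamma^d$ is at most
$$2N^2|\Gamma|^de^{-2s\varepsilon^2/N^2}<1.$$
We can therefore fix $s$ marked words whose average is within $\varepsilon$ of $\Phi_w$ on $\Gamma^d$. By (2), it remains to shorten each word with error at most $\varepsilon$ on $\Gamma^d$.

**Step 2: shortening one word.** Put $R=\lceil C_0N^5\log(1/\varepsilon)\rceil$. For a large universal $C_0$,
$$\big((2R)^N+2R^N\big)\gamma^R\le\varepsilon .$$
Let $\omega'$ be a shortest subword of $\omega$ such that, for every $c\in\Gamma^d$, the words $\omega'[c]$ and $\omega[c]$ realize the same patterns of length at most $2NR$.

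Fix $c$, and let $Y$ be the set given by Lemma 5 for $\omega[c]$. Insert the missing positions of $Y$ into $\omega'[c]$ one at a time. All intermediate words lie between $\omega'[c]$ and $\omega[c]$, so they realize the same patterns of length at most $2NR$. By Lemma 6(b), each position is $R$-shielded just after its insertion. Now (6) and Lemma 5 give
$$\|P(\omega'[c])-P(\omega[c])\|\le|Y|\gamma^R+2R^N\gamma^R\le\varepsilon .$$

**Step 3: the length.** Let $n$ be the length of $\omega'$, and assume $n\ge1$. By minimality, deleting any position loses a pattern for some $c$. That position is active for $c$, and by Lemma 6(a) it is not $4NR$-shielded in $\omega'[c]$. So Lemma 7 applies with $4NR$ in place of $R$.

Since $h\le4Nn^{1/(2N)}$, inequality (7) gives
$$\sqrt n\le(64N^3R|\Gamma|)^N .$$
Hence $n\le(N|\Gamma|/\varepsilon)^{C'N}$. In particular, $h=O(\log|\Gamma|)$ for fixed $N$ and $\varepsilon$. Substituting this into (8), and noting that $\log|\Gamma|\ge2$, we obtain $n\le|\Gamma|^{r/2}(\log|\Gamma|)^{C(N,\varepsilon)}$. ∎
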